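# A SHORT PROOF OF STRONG CONVERGENCE FOR THE TSENG EXTRAGRADIENT METHOD WITH A HYBRID STEEPEST DESCENT STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Tian proved strong convergence of an algorithm that combines the Tseng, Mann and Yamada iterations in a real Hilbert space. It finds a solution of a monotone Lipschitz variational inequality that is also a fixed point of a quasi-nonexpansive mapping $U$, provided that such a point exists and $I-U$ is demiclosed at zero. We give a short, self-contained proof of their theorem, under their assumptions on the operators and parameters. One inequality shows that every sufficiently late step either ends in a prescribed ball around the solution or lowers the squared distance to it by a fixed multiple of the step size. The proof needs no preliminary bound on the iterates, no division into monotone and nonmonotone cases, and no auxiliary lemma on real sequences.

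**Keywords.** Hybrid steepest descent method; Quasi-nonexpansive mapping; Strong convergence; Tseng extragradient method; Variational inequality problem.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem asks for a point $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$

We write $VI(C,A)$ for the set of such points.

When $A$ is monotone and Lipschitz continuous, (1.1) can be treated by the extragradient method of Korpelevich [8], which projects twice per iteration. Tseng [14] replaced the second projection by an explicit correction:

$$\begin{cases} y_n=P_C(x_n-\lambda Ax_n),\\ x_{n+1}=y_n-\lambda(Ay_n-Ax_n).\end{cases}$$

The standard convergence theorems for these methods give weak convergence. One way to obtain strong convergence is the hybrid steepest descent method of Yamada [16],

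$$x_{n+1}=(I-\tau\alpha_nF)Tx_n,$$

where $T$ is nonexpansive and $F$ is strongly monotone and Lipschitz continuous.

Tong and Tian [13] put a Tseng step with line search, followed by a Mann step for a quasi-nonexpansive mapping $U$, in the place of $T$. Under the conditions listed in Section 3, they proved strong convergence to a point $p\in Fix(U)\cap VI(C,A)$. Their proof establishes a contraction estimate, bounds the iterates, and derives one recursion for the residuals and another for $\|x_n-p\|^2$. It then treats two cases, one with Xu's lemma [15] and the other with Maingé's lemma [9].

The shortest arguments known to us for algorithms of this type use a lemma of Saejung and Yotkaew [11] or a related lemma of He and Yang [7]. For instance, Tan, Liu and Qin [12] proceed in this way for an inertial variant of the algorithm of [13]. The contraction estimate, the boundedness step and both recursions remain, and the case distinction moves into the lemma. General theorems on sequences of quasi-nonexpansive mappings, such as that of Aoyama and Kohsaka [1], also address such iterations, but they contain the convergence argument that we wish to simplify.

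Our proof replaces all of these steps by one inequality and one contradiction. We show directly that, for each $\varepsilon>0$ and all large $n$,

$$\|x_{n+1}-p\|^2\le\max\{2\varepsilon,\ \|x_n-p\|^2-\eta\varepsilon\tau\alpha_n\},$$

where $\eta$ is the strong monotonicity constant of $F$. Convergence follows at once from $\sum\alpha_n=\infty$. The key is to expand the steepest descent step around the *new* iterate $x_{n+1}$. At the indices where the displayed estimate fails, the resulting inequality bounds $x_{n+1}$, forces all residuals to zero, and contradicts the variational inequality that defines $p$.

Several ingredients have earlier sources. Examining only the indices of insufficient decrease is the idea behind [7, 9, 11]; see also [2, Lemma 3.1]. Descent outside a small neighborhood of the target is a classical device for methods with diminishing steps. Arguments of this kind occur in Fukushima [5], Yamada and Ogura [17], and Cegielski and Zalas [4], in finite dimensions or under regularity conditions stronger than demiclosedness; see the discussion in [6]. The estimates for the Tseng and Mann steps are standard. Our contribution is the inequality (3.3) and the direct argument based on it.

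Section 2 collects the elementary facts that we need. Section 3 states the algorithm and proves the theorem. Section 4 gives an example that can be computed by hand.

## 2. PRELIMINARIES

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Recall that bounded sequences in $H$ have weakly convergent subsequences and that closed convex sets are weakly closed. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and

$$y=P_Kx\iff y\in K\ \text{ and }\ \langle x-y,y-v\rangle\ge0,\quad\forall v\in K. \tag{2.1}$$

These facts can be found in [3].

**Definition 2.1.** Let $T:H\to H$.

(i) $T$ is monotone if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y$. It is $\eta$-strongly monotone, with $\eta>0$, if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

(ii) $T$ is $L$-Lipschitz continuous, with $L>0$, if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y$.

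(iii) $T$ is quasi-nonexpansive if its fixed point set $Fix(T)$ is nonempty and $\|Tx-q\|\le\|x-q\|$ for all $x\in H$ and $q\in Fix(T)$.

(iv) $I-T$ is demiclosed at zero if $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$ imply $w\in Fix(T)$.

The next two lemmas are classical, and the first is due to Minty [10]. We include their proofs for completeness.

**Lemma 2.1.** *If $A:H\to H$ is monotone and continuous, then*

$$VI(C,A)=\{q\in C:\ \langle Av,q-v\rangle\le0,\ \forall v\in C\}.$$

*Proof.* The inclusion $\subset$ follows from monotonicity. Conversely, let $q$ belong to the right-hand side and let $x\in C$. Taking $v=q+\theta(x-q)$ with $\theta\in(0,1)$ gives $\langle A(q+\theta(x-q)),x-q\rangle\ge0$. Now let $\theta\to0$. □

**Lemma 2.2.** *Let $A,U,F:H\to H$, where $A$ is monotone and continuous, $U$ is quasi-nonexpansive, and $F$ is $\eta$-strongly monotone and $k$-Lipschitz continuous. Suppose that $\Omega:=Fix(U)\cap VI(C,A)\ne\emptyset$. Then $\Omega$ is closed and convex, and exactly one point $p\in\Omega$ satisfies*

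$$\langle Fp,q-p\rangle\ge0,\quad\forall q\in\Omega. \tag{2.2}$$

*For every $\tau>0$, this point is the unique solution of $p=P_\Omega(I-\tau F)p$.*

*Proof.* We have $Fix(U)=\{q:\|Ux-q\|^2\le\|x-q\|^2,\ \forall x\in H\}$, as one sees by taking $x=q$ for the inclusion $\supset$. These inequalities, like those in Lemma 2.1, are affine in $q$. Hence $\Omega$ is closed and convex.

By (2.1), for every $\tau>0$ the fixed points of $P_\Omega(I-\tau F)$ are exactly the solutions of (2.2) in $\Omega$. For $\tau=\eta/k^2$, expanding the square gives

$$\|(I-\tau F)x-(I-\tau F)y\|^2\le(1-\eta^2/k^2)\|x-y\|^2,$$

so Banach's contraction principle yields exactly one such point. □

## 3. MAIN RESULTS

The standing assumptions on the operators are those of [13]:

- $A:H\to H$ is monotone and $L$-Lipschitz continuous;
- $U:H\to H$ is quasi-nonexpansive, and $I-U$ is demiclosed at zero;
- $F:H\to H$ is $\eta$-strongly monotone and $k$-Lipschitz continuous;
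- $\Omega:=Fix(U)\cap VI(C,A)\ne\emptyset$.

We fix $\tau>0$, positive numbers $\alpha_n$, and $\{\beta_n\}\subset[a,b]\subset(0,1)$. The point given by Lemma 2.2 is denoted by $p$.

**Algorithm 3.1** (Tong and Tian [13]).

**Step 1:** Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_0\in H$, and put $n=0$.

**Step 2:** Let $\lambda_n$ be the largest number in $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y_n=P_C(x_n-\lambda_nAx_n)$ satisfies

$$\lambda_n\|Ax_n-Ay_n\|\le\mu\|x_n-y_n\|. \tag{3.1}$$

**Step 3:** Put

$$z_n=y_n-\lambda_n(Ay_n-Ax_n),\qquad t_n=(1-\beta_n)z_n+\beta_nUz_n.$$

**Step 4:** Put $x_{n+1}=t_n-\tau\alpha_nFt_n$, increase $n$ by one, and repeat from Step 2.

Every trial value not exceeding $\mu/L$ passes the test (3.1), so the search terminates. Moreover, either $\lambda_n=\gamma$ or the value $\lambda_n/l$ was rejected. Thus $\lambda_n\ge\min\{\gamma,\mu l/L\}>0$. Note also that (3.1) can be written as $\|z_n-y_n\|\le\mu\|x_n-y_n\|$.

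We abbreviate $s_n=\tau\alpha_n$, $e_n=\|x_n-p\|$ and

$$R_n=(1-\mu^2)\|x_n-y_n\|^2+a(1-b)\|z_n-Uz_n\|^2+\tfrac12\|t_n-x_{n+1}\|^2.$$

**Lemma 3.1.** *For every $n$,*

$$\lambda_n\langle Av,y_n-v\rangle\le\langle x_n-z_n,y_n-v\rangle,\quad\forall v\in C. \tag{3.2}$$

*If $2k^2s_n\le\eta$, then*

$$e_n^2-e_{n+1}^2\ \ge\ R_n+s_n\big(\eta e_{n+1}^2+2\langle Fp,x_{n+1}-p\rangle\big). \tag{3.3}$$

*Proof.* Since $x_n-z_n=(x_n-\lambda_nAx_n-y_n)+\lambda_nAy_n$, (2.1) and the monotonicity of $A$ give

$$\langle x_n-z_n,y_n-v\rangle\ge\lambda_n\langle Ay_n,y_n-v\rangle\ge\lambda_n\langle Av,y_n-v\rangle.$$

This is (3.2). For $v=p$ the last term is nonnegative, so

$$\begin{aligned}
e_n^2-\|z_n-p\|^2&=\|x_n-y_n\|^2-\|z_n-y_n\|^2+2\langle x_n-z_n,y_n-p\rangle\\
&\ge(1-\mu^2)\|x_n-y_n\|^2.
\end{aligned}\tag{3.4}$$

Since $\|Uz_n-p\|\le\|z_n-p\|$, we have

$$\begin{aligned}
\|t_n-p\|^2&=(1-\beta_n)\|z_n-p\|^2+\beta_n\|Uz_n-p\|^2-\beta_n(1-\beta_n)\|z_n-Uz_n\|^2\\
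&\le\|z_n-p\|^2-a(1-b)\|z_n-Uz_n\|^2.
\end{aligned}\tag{3.5}$$

Finally, put $d=\|t_n-x_{n+1}\|$. We use $t_n-x_{n+1}=s_nFt_n$ and split $Ft_n=(Ft_n-Fx_{n+1})+(Fx_{n+1}-Fp)+Fp$ to obtain

$$\begin{aligned}
\|t_n-p\|^2-e_{n+1}^2&=d^2+2s_n\langle Ft_n,x_{n+1}-p\rangle\\
&\ge d^2-2ks_nd\,e_{n+1}+2\eta s_ne_{n+1}^2+2s_n\langle Fp,x_{n+1}-p\rangle\\
&\ge\tfrac12d^2+\eta s_ne_{n+1}^2+2s_n\langle Fp,x_{n+1}-p\rangle.
\end{aligned}\tag{3.6}$$

The last step holds because $2ks_nd\,e_{n+1}\le\frac12d^2+2k^2s_n^2e_{n+1}^2$ and $2k^2s_n\le\eta$. Adding (3.4), (3.5) and (3.6) gives (3.3). □

**Theorem 3.1.** *Under the standing assumptions, let $\tau>0$, and suppose that*

(i) *$\alpha_n>0$, $\lim_{n\to\infty}\alpha_n=0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$\{\beta_n\}\subset[a,b]\subset(0,1)$.*

*Then the iterates $x_n$ of Algorithm 3.1 converge strongly to the unique point $p$ satisfying $p=P_{Fix(U)\cap VI(C,A)}(I-\tau F)p$.*

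*Proof.* Fix $\varepsilon>0$. We claim that, for all sufficiently large $n$,

$$e_{n+1}^2\le\max\{2\varepsilon,\ e_n^2-\eta\varepsilon s_n\}. \tag{3.7}$$

Suppose that (3.7) fails on an infinite set $J$ of indices. Since $s_n\to0$, we may assume that (3.3) holds on $J$. For $n\in J$ we have $e_{n+1}^2>2\varepsilon$ and

$$e_n^2-e_{n+1}^2<\eta\varepsilon s_n<\tfrac{\eta}{2}s_ne_{n+1}^2.$$

Inserting this in (3.3) gives

$$\frac{R_n}{s_n}+\frac\eta2e_{n+1}^2<2\langle Fp,p-x_{n+1}\rangle\le2\|Fp\|e_{n+1},\quad\forall n\in J. \tag{3.8}$$

Hence $e_{n+1}\le4\|Fp\|/\eta$ on $J$, and then $R_n=O(s_n)\to0$ along $J$. After passing to an infinite subset of $J$, we have $x_{n+1}\rightharpoonup q$ for some $q\in H$. Until the claim is proved, all limits are taken along $J$.

Since $R_n\to0$, the vectors $x_n-y_n$, $z_n-Uz_n$ and $t_n-x_{n+1}$ tend to zero. So do $z_n-y_n$, by (3.1), and $t_n-z_n=\beta_n(Uz_n-z_n)$. Therefore

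$$y_n\rightharpoonup q,\qquad z_n\rightharpoonup q,\qquad x_n-z_n\to0.$$

The first limit gives $q\in C$, and the second gives $q\in Fix(U)$ by demiclosedness. Dividing (3.2) by $\lambda_n$, which is bounded away from zero, and passing to the limit gives $\langle Av,q-v\rangle\le0$ for all $v\in C$. Thus $q\in\Omega$ by Lemma 2.1. The left-hand side of (3.8) exceeds $\eta\varepsilon$, so (3.8) and (2.2) yield

$$\eta\varepsilon\le2\langle Fp,p-q\rangle\le0.$$

This contradiction proves the claim.

Let (3.7) hold for all $n\ge N$. By induction,

$$e_{n+1}^2\le\max\Big\{2\varepsilon,\ e_N^2-\eta\varepsilon\sum_{j=N}^ns_j\Big\},\quad\forall n\ge N.$$

Since $\sum_js_j=\infty$, we get $e_n^2\le2\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $x_n\to p$. □

**Remark 3.1.** Theorem 3.1 contains [13, Theorem 3.1], where it is also assumed that $\alpha_n<1$ and $\tau<2\eta/k^2$. Dropping these restrictions is a minor point, since only the products $\tau\alpha_n\to0$ enter the algorithm.

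## 4. A NUMERICAL EXAMPLE

The distance to $p$ need not be eventually decreasing, so the term $2\varepsilon$ in (3.7) cannot be removed. In the following example the iterates are known exactly.

**Example 4.1.** As in [13], let $H=L^2([0,1])$, let $C$ be the closed unit ball, and let $(Ax)(t)=\max\{0,x(t)\}$, which is monotone and $1$-Lipschitz continuous. Take $U=-I$ and $Fx=x-u$, where $\|u\|=1$. The standing assumptions hold with $\eta=k=1$ and $\Omega=\{0\}$. Choose

$$\tau=1,\qquad\beta_n=\frac12,\qquad\alpha_n=\frac{2+(-1)^n}{n+4}.$$

For any $x_0,\gamma,l,\mu$ allowed in Step 1, we have $t_n=0$. Hence $x_{n+1}=\alpha_nu$ and $e_{n+1}=\alpha_n$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $e_n$ | $3/4$ | $1/5$ | $1/2$ | $1/7$ | $3/8$ | $1/9$ |

The error tends to zero, although it increases at every second step.
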